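\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\reg}{{\mathrm{reg}}}
\newcommand{\agr}{{\mathrm{agr}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\Next}{Next}

\begin{document}
\title{Optimal Regret Exponents for Bayesian Team Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park and Lee expressed the Bayes regret exponent of a finite decision problem through its incompatible subsets of states. We ask what becomes of these subsets when the action is split among the members of a team, who observe correlated samples and cannot communicate. For arbitrary finite alphabets, distributions and losses, we prove that the exponent exists and is the infimum of a Chernoff information over incompatible networks of states. We identify the losses for which finitely many networks suffice. When two members with indecomposable observations must agree on an optimal action, we evaluate the infimum in closed form. No such evaluation is possible in general: the finite exponents of two-member problems with rational data are exactly the nonnegative upper semicomputable reals, so some are uncomputable. If all probabilities are positive, the exponent is computable.
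\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{hernoff} information governs how fast a Bayesian decision maker stops making mistakes. Its pairwise form gives the error exponent of hypothesis testing \cite{cover}, and its multivariate form gives that of hypothesis exclusion \cite{mishra}. Park and Lee \cite{park} recently treated all losses with finitely many states and actions. They call a set of states incompatible if its elements have no common optimal action, and they show that the regret exponent is the least Chernoff information of such a set. Their theorem matters most when a state has several optimal actions.

To a single decision maker, several optimal actions are simply an advantage. To a team \cite{radner}, whose members choose the components of the action from their own data, they also pose a problem of coordination. Two members may each find a hypothesis that is safe to exclude, and still fail to exclude the same one. It is therefore natural to ask what replaces an incompatible subset for a team, and whether the regret exponent still has a formula.

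The closest work on rates that we know is by Frick, Iijima and Ishii \cite{frick}. They show that agents approach common knowledge of the state at a rate given by the pairwise Chernoff information of the worst-informed agent, and they apply this to equilibria of games. A team, however, need not learn the state in order to act optimally. Shalaby and Papamarcou \cite{shalaby} found the Stein exponent of distributed binary testing with zero-rate messages under a positivity assumption. With one observation per member, finding an optimal team rule is NP-hard \cite{tsitsiklis}. None of these results gives the regret exponent for a general loss.

In this paper, we determine that exponent for every finite team problem with conditionally i.i.d. samples (Theorem~\ref{thm:main}). Incompatible subsets give way to \emph{incompatible networks}, which record the observations that each member could confuse. If two members must agree on an optimal action, arbitrarily weak noise between their observations replaces the formula of \cite{park} by a bottleneck path formula (Theorem~\ref{thm:agree}). The networks needed may be arbitrarily large. For positive distributions the exponent can nevertheless be computed (Theorem~\ref{thm:positive}). Without positivity, it can be any nonnegative number that an algorithm can approach from above (Theorem~\ref{thm:range}). Thus a second decision maker is enough to turn a finite minimum of convex programs into an uncomputable quantity.

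The form of Theorem~\ref{thm:range} follows the description of the entropies of shifts of finite type by Hochman and Meyerovitch \cite{hochman}. Its proof is related to that of Larrauri \cite{larrauri}, who encodes tilings in promise constraint satisfaction problems by using exact weights or symmetries of polymorphisms. A team rule is not required to have such structure. It may weight its samples unequally or ignore some of them. Our main technical step is a loss under which every sufficiently reliable rule, symmetric or not, contains long counters.

\paragraph*{Notations}
We write $[n]=\{1,\dots,n\}$, and $\Delta_B$ for the distributions on a finite set $B$. Relative entropy is $D(\cdot\|\cdot)$, and $d(s\|p)$ is its value for Bernoulli laws with means $s$ and $p$. The type of a sequence is its empirical distribution. Logarithms are natural unless a base is shown, $-\log0=\infty$, and $\inf\emptyset=\infty$.

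\section{Problem Formulation}
A \textbf{team decision problem} with $N$ members consists of
\begin{itemize}
\item a finite set $\mathcal H$ of states, with a prior $\eta$ such that $\eta_{\min}:=\min_h\eta(h)>0$,
\item a finite set $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_N$ of actions,
\item a loss $\ell:\mathcal H\times\mathcal A\to\mathbb R$, and
\item distributions $P=(P_h)_{h\in\mathcal H}$ on a finite set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$, with marginals $P_{h,i}$.
\end{itemize}
All these sets are non-empty, and the $P_h$ need not be distinct. The problem is \textbf{rational} if $\eta$, $\ell$ and $P$ take rational values.

A state $H\sim\eta$ is drawn, followed by $n$ independent samples from $P_H$. Member $i$ sees only the sequence $X_i^n$ of $i$th components. A \textbf{rule} is a tuple of maps $f_i:\mathcal X_i^n\to\mathcal A_i$. With $\ell^\reg(h,a):=\ell(h,a)-\min_{a'}\ell(h,a')$, the \textbf{optimal regret} is
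\begin{align}
R_n:=\min_f\mathbb E\left[\ell^\reg\big(H,f_1(X_1^n),\dots,f_N(X_N^n)\big)\right].
\end{align}
Randomization, even if shared, only averages over rules and cannot lower $R_n$. We denote by $\ell_{\max}$ the largest value of $\ell^\reg$, and by $\ell_{\min}$ its least positive value when there is one.

\section{Preliminaries and Previous Results}
\subsection{A Single Decision Maker}
On a finite alphabet, the multivariate Chernoff information is
\begin{align}
C(\{P_h\}_{h\in T})&=-\log\min_{s\in\Delta_T}\sum_x\prod_{h\in T}P_h(x)^{s(h)}\nonumber\\
&=\min_Q\max_{h\in T}D(Q\|P_h),\label{eq:radius}
\end{align}
where the sum runs over the common support. The second form follows from the Gibbs variational principle and the minimax theorem. For $N=1$, let $\mathcal T_\ell$ be the family of minimal incompatible subsets of $\mathcal H$. Park and Lee \cite[Theorem 2]{park} proved that
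\begin{align}
\lim_{n\to\infty}-\frac1n\log R_n=\min_{T\in\mathcal T_\ell}C(\{P_h\}_{h\in T})\label{eq:PL}
\end{align}
when the $P_h$ are distinct and $\mathcal T_\ell\neq\emptyset$.

\subsection{Types and Change of Measure}
There are at most $(n+1)^{|\mathcal X|}$ types in $\mathcal X^n$, and the sequences of type $Q$ have total $P_h^{\otimes n}$-probability at most $e^{-nD(Q\|P_h)}$ \cite{cover}. Next, suppose that $D(Q\|P_h)<\infty$ and that $\log(Q/P_h)$ has variance at most $\sigma^2$ under $Q$. If $Q^{\otimes n}(B)\ge\gamma>0$, then
\begin{align}
P_h^{\otimes n}(B)\ge\frac\gamma2\,e^{-nD(Q\|P_h)-\sigma\sqrt{2n/\gamma}}.\label{eq:change}
\end{align}
Indeed, by Chebyshev's inequality, the log-likelihood ratio exceeds $nD(Q\|P_h)+\sigma\sqrt{2n/\gamma}$ with $Q^{\otimes n}$-probability at most $\gamma/2$.

\subsection{Computability and Counter Machines}\label{sec:machines}
A real $\alpha$ is \textbf{upper semicomputable} if the set of rationals greater than $\alpha$ is recursively enumerable. Equivalently, $\alpha$ is the infimum of a computable sequence. It is \textbf{computable} if an algorithm approximates it to any requested accuracy. If $K\subset\{1,2,\dots\}$ is the halting set, then $1-\sum_{k\in K}4^{-k}$ is upper semicomputable but not computable.

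A nondeterministic \textbf{two-counter machine} has finitely many locations, including an initial location $s_0$ and an accepting location $s_*$, and finitely many instructions $(s,\mathrm{op},s')$. An instruction moves from $s$ to $s'$ and performs one operation: it reads the letter $0$, reads the letter $1$, increments a counter, decrements a positive counter, or confirms that a counter is zero. A run is a finite legal sequence of instructions that starts at $s_0$ with both counters zero. Its word is the sequence of letters read. Every recursively enumerable subset of $\{0,1\}^*$ is, for some such machine, the set of words of the runs ending at $s_*$ \cite{minsky}, \cite[Sec.~8.5]{hopcroft}.

\section{Main Results}
We first define the objects that replace incompatible subsets.

\begin{definition}
A \textbf{network} $G$ consists of disjoint finite sets of nodes $\mathcal V_1,\dots,\mathcal V_N$ and a set of edges $\mathcal E\subset\mathcal H\times\mathcal V_1\times\dots\times\mathcal V_N$. The state in an edge is its label. The network is \textbf{compatible} if each $v\in\mathcal V_i$, $i\in[N]$, can be given an action $g(v)\in\mathcal A_i$ so that
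\begin{align}
\ell^\reg(h,g(v_1),\dots,g(v_N))=0
\end{align}
for every edge $(h,v_1,\dots,v_N)$. Otherwise it is \textbf{incompatible}. Let $\mathcal N_\ell$ be the family of minimal incompatible networks, namely those that have no isolated node and become compatible when any edge is deleted.
\end{definition}

A node stands for something that one member might observe. An edge says that $N$ such observations can occur together in state $h$.

\begin{definition}
The \textbf{Chernoff information} of a network with at least one edge is
\begin{align}
C(G):=\min_Q\ \max_{e=(h,v_1,\dots,v_N)\in\mathcal E}D(Q_e\|P_h).
\end{align}
Here $Q$ ranges over the joint laws of variables $(Y_v)_v$ with $Y_v\in\mathcal X_i$ for $v\in\mathcal V_i$, and $Q_e$ is the law of $(Y_{v_1},\dots,Y_{v_N})$.
\end{definition}

\begin{remark}\label{rem:minimal}
Deleting edges cannot increase $C(G)$. Hence its infimum over $\mathcal N_\ell$ equals its infimum over all incompatible networks.
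\end{remark}

The theorems of this section are proved in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
For every team decision problem,
\begin{align}
\lim_{n\to\infty}-\frac1n\log R_n=E:=\inf_{G\in\mathcal N_\ell}C(G).\label{eq:main}
\end{align}
Moreover, for every $n\ge1$,
\begin{align}
R_n\le\ell_{\max}(n+1)^{|\mathcal X|}e^{-nE}.\label{eq:upper}
\end{align}
\end{theorem}

We can also say which networks are needed. A \emph{homomorphism} between networks maps each node to a node of the same member, and each edge to an edge with the same label.

\begin{corollary}\label{cor:finite}
Fix $\ell$ and a family $\mathcal J\subset\mathcal N_\ell$. The identity $E=\inf_{J\in\mathcal J}C(J)$ holds for all finite alphabets and all $P$ if and only if every incompatible network receives a homomorphism from some $J\in\mathcal J$. Whether a finite such family exists is decidable from the zero set of $\ell^\reg$.
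\end{corollary}

\subsection{Recovery of Previous Results}
\begin{itemize}
\item If $N=1$, a minimal incompatible network is a single node whose edge labels form a set in $\mathcal T_\ell$. By \eqref{eq:radius}, Theorem~\ref{thm:main} gives \eqref{eq:PL} for finite alphabets.
\item If every member must name the true state, a minimal incompatible network consists of two differently labelled edges with a common node $v\in\mathcal V_i$. By data processing, its Chernoff information is at least $C(\{P_{h,i},P_{h',i}\})$, where $h,h'$ are the labels. Equality holds if they share only $v$, since the other variables can then be drawn from the conditional laws under $P_h$ and $P_{h'}$. Thus $E=\min_{h\ne h'}c(h,h')$, where
\begin{align}
c(h,h'):=\min_{i\in[N]}C(\{P_{h,i},P_{h',i}\}).\label{eq:weight}
\end{align}
This value of $E$ is the learning efficiency index of \cite{frick}.
\end{itemize}

\subsection{Application: Agreeing on an Optimal Action}
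Take any loss $\ell:\mathcal H\times\mathcal B\to\mathbb R$ of a single decision maker with $\mathcal T_\ell\ne\emptyset$. Ask two members to choose the same optimal action, so that $\mathcal A_1=\mathcal A_2=\mathcal B$ and the team loss is
\begin{align}
\ell^\agr(h,a_1,a_2):=\ell^\reg(h,a_1)+\mathbbm 1(a_1\ne a_2).
\end{align}
Call $P_h$ \emph{indecomposable} if the bipartite graph formed by the edges in $\supp P_h\subset\mathcal X_1\times\mathcal X_2$ is connected. This means that the observations have no common part in the sense of G\'acs and K\"orner \cite{gacs}. Give the complete graph on $\mathcal H$ the weights \eqref{eq:weight}. Let $\bar c(h,h')$ be the minimum, over paths from $h$ to $h'$, of the largest weight on the path.

\begin{theorem}\label{thm:agree}
If every $P_h$ is indecomposable, the regret exponent for $\ell^\agr$ is
\begin{align}
E=\min_{T\in\mathcal T_\ell}\ \max_{h,h'\in T,\ h\ne h'}\bar c(h,h').\label{eq:agree}
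\end{align}
\end{theorem}

For hypothesis exclusion, \eqref{eq:agree} is the largest weight in a minimum spanning tree. For list testing with lists of size $m$, it is the least $r$ at which the edges of weight at most $r$ connect more than $m$ states. Only pairwise Chernoff informations remain.

For example, consider exclusion with $\mathcal H=\{1,2,3\}$. Let $X_1$ be uniform on $\mathcal H\setminus\{h\}$, and let $X_2$ be its output through a ternary symmetric channel with error probability $\delta$. At $\delta=0$, both members exclude the first symbol they see, and the regret is zero. For every $\delta\in(0,1)$, Theorem~\ref{thm:agree} gives $E\le\log2$. Yet each fixed incompatible network has $C(G)=\infty$ at $\delta=0$ by Theorem~\ref{thm:main}, so $C(G)\to\infty$ as $\delta\to0$ by lower semicontinuity. No finite family of networks serves this loss.

\subsection{The Possible Values of the Exponent}
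Although large networks cannot be avoided, positivity gives an explicit rate of convergence in \eqref{eq:main}.

\begin{theorem}\label{thm:positive}
Suppose that $P_h(x)\ge p>0$ for all $h,x$, and that $E<\infty$. With $t=2N\sqrt{|\mathcal A|n}$ and $\sigma^2=|\mathcal X|+\log^2p$,
\begin{align}
R_n\ge\frac{\ell_{\min}\eta_{\min}}4\left(\frac p{n|\mathcal X|}\right)^te^{-nE-2\sigma\sqrt n}.\label{eq:lower}
\end{align}
Hence $-\frac1n\log R_n=E+O(n^{-1/2}\log n)$, and $E$ is computable if the problem is rational.
\end{theorem}

Once zeros are allowed, the exponent can take every value that \eqref{eq:upper} does not rule out.

\begin{theorem}\label{thm:range}
A real $\alpha\ge0$ is the regret exponent of a rational team decision problem if and only if it is upper semicomputable. Every such $\alpha$ occurs with two members, a loss with values in $\{0,1\}$, and alphabets of sizes at most $129$ and $17$.
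\end{theorem}

In particular, there is one fixed rational problem whose regret decays exponentially with an uncomputable exponent. For it, the convergence in \eqref{eq:main} has no computable rate. The infimum in \eqref{eq:main} is also not attained, since each finite $C(G)$ is computable.

\section{Proofs}\label{sec:proofs}
Call a rule \textbf{$r$-safe} if, for every $h$, it has zero regret in state $h$ on all sequences in $\mathcal X^n$ whose type $Q$ satisfies $D(Q\|P_h)\le r$.

\subsection{The Network Formula}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $n$. Let $G_n$ be the network in which $\mathcal V_i$ is a copy of $\mathcal X_i^n$, and $(h,x_1^n,\dots,x_N^n)$ is an edge when the joint type $Q$ of these sequences satisfies $D(Q\|P_h)<E$. Suppose that $G_n$ is incompatible. Choose one position uniformly from $[n]$, and let $Y_v$ be the letter of $v$ at that position. The law on each edge is then its joint type. There are finitely many edges, so $C(G_n)<E$, contrary to Remark~\ref{rem:minimal}.

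Thus $G_n$ is compatible. An assignment witnessing this is a rule that incurs regret in state $h$ only on types with $D(Q\|P_h)\ge E$. Summing over these types gives \eqref{eq:upper}.

Conversely, let $G$ be incompatible with $C(G)<\infty$, and let $Q$ attain $C(G)$. Draw $n$ independent copies of $(Y_v)_v$ from $Q$. Given an optimal rule $f$, assign $f_i(Y_v^n)$ to each $v\in\mathcal V_i$. For every outcome, some edge has positive regret. Hence some edge $e$, with label $h$ say, satisfies $Q_e^{\otimes n}(B)\ge1/|\mathcal E|$, where $B\subset\mathcal X^n$ is the set on which $f$ has positive regret in state $h$. By \eqref{eq:change},
\begin{align}
R_n\ge\ell_{\min}\eta_{\min}P_h^{\otimes n}(B)\ge e^{-nC(G)-O(\sqrt n)},
\end{align}
with a constant independent of $n$. Therefore $\limsup_n-\frac1n\log R_n\le C(G)$. Taking the infimum over $G$ completes the proof.
\end{IEEEproof}

The rule constructed above and the bound on type probabilities give two facts, for finite $r$, that we use later:
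\begin{align}
r<E&\ \Rightarrow\ \text{$r$-safe rules exist for all $n$},\label{eq:safe1}\\
r\le E&\ \Leftarrow\ \text{$r$-safe rules exist for all $n$}.\label{eq:safe2}
\end{align}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:finite}]
If $\phi:J\to G$ is a homomorphism, the variables $Y_{\phi(v)}$ show that $C(J)\le C(G)$. This proves sufficiency.

For necessity, let $G$ be incompatible. Form $G'$ by adding, for each state, one edge with that label on new nodes. Use the node sets of $G'$ as alphabets, and let $P_h$ be uniform on the edges labelled $h$. The choice $Y_v=v$ gives $C(G)<\infty$. So $E<\infty$, and $C(J)<\infty$ for some $J\in\mathcal J$. Any point in the support of a law attaining $C(J)$ is a homomorphism $J\to G'$. Being minimal, $J$ is connected. Being incompatible, it cannot map into a single edge. Hence it maps into $G$.

Finally, consider the relational structure on the disjoint union of the $\mathcal A_i$ with relations $\{a:\ell^\reg(h,a)=0\}$, $h\in\mathcal H$. A structure has \emph{finite duality} if the instances that do not map to it are exactly those receiving a homomorphism from a member of a fixed finite family. This property is decidable \cite{larose}. Apart from isolated elements, an instance of our structure is a network unless it uses one element in two different coordinates. In that case at most two of its tuples already form an obstruction. Thus finite duality is equivalent to the existence of a finite $\mathcal J$.
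\end{IEEEproof}

\subsection{Agreement}
The converse passes an action along a chain of confusable observations, as in Rubinstein's electronic mail game \cite{rubinstein}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:agree}]
Let $r^*$ be the right side of \eqref{eq:agree}, and let $\Gamma_r$ be the graph on $\mathcal H$ with the edges of weight at most $r$. Some component of $\Gamma_r$ is an incompatible set for $\ell$ if and only if $r\ge r^*$.

Suppose that a network has $C(G)=r<r^*$. For each component of $\Gamma_r$, fix an action that is optimal throughout it. If two edges of $G$ share a node, then data processing and \eqref{eq:radius} place their labels in the same component. Give each non-isolated node the action of the component containing the labels of its edges. This shows that $G$ is compatible, and so $E\ge r^*$.

Now let $r^*<r<\infty$. Call $(i,q)$, with $q\in\Delta_{\mathcal X_i}$, \emph{$h$-admissible} if $D(q\|P_{h,i})<r$. Call $(1,q)$ and $(2,q')$ \emph{$h$-adjacent} if $q$ and $q'$ have a coupling $Q$ with $D(Q\|P_h)<r$. We claim that $h$-adjacency connects all $h$-admissible pairs.

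Given such a pair $(i,q)$, the law $Q(x)=q(x_i)P_h(x|x_i)$ has $D(Q\|P_h)=D(q\|P_{h,i})$. Its other marginal is therefore admissible and adjacent to $(i,q)$. Repeat this step, alternating between the members. By indecomposability, after finitely many steps $Q$ lies in
\begin{align}
O:=\{Q:\supp Q=\supp P_h,\ D(Q\|P_h)<r\}.
\end{align}
This set is convex and relatively open among the laws on $\supp P_h$. The two marginals $Q_1,Q_2$ of any $Q\in O$ lie in one connected class. On a connected bipartite graph, any two signed vertex measures of equal total mass on the two sides are the marginals of a signed edge measure. It can be chosen to depend linearly on them, by solving on a spanning tree. Hence, for $Q'\in O$ close to $Q$, the laws $Q_1$ and $Q_2'$ have a coupling in $O$. The class is thus locally constant on $O$, and so it is constant. This proves the claim.

Choose an incompatible component of $\Gamma_{r^*}$ and a walk that visits all its states. By \eqref{eq:radius}, any two consecutive states on the walk have a common admissible pair. By the claim, these pairs can be joined into a finite chain of adjacencies that uses every state of the component at least once. Create a new node for each term of the chain, and an edge labelled $h$ for each $h$-adjacency. The result is a path network $G$. The couplings on its edges have matching marginals, so they extend to a Markov chain, and $C(G)<r$. Zero regret on all edges would require one action, common to the whole path, that is optimal throughout the component. Thus $G$ is incompatible and $E<r$. Let $r\downarrow r^*$.
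\end{IEEEproof}

\subsection{Positive Distributions}
We combine Theorem~\ref{thm:main} with the blowing-up argument of \cite{shalaby}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:positive}]
Let $f$ be optimal, let $G$ be incompatible, and let $Q$ attain $C(G)$. Draw $n$ independent copies of $(Y_v)_v$, and let $g(v)$ be a most probable value of $f_i(Y_v^n)$ for $v\in\mathcal V_i$. Some edge $e=(h,v_1,\dots,v_N)$ has positive regret under $g$. Put $B_i=f_i^{-1}(g(v_i))$ and $B=\prod_iB_i\subset\mathcal X^n$. Then $R_n\ge\ell_{\min}\eta_{\min}P_h^{\otimes n}(B)$.

Let $\rho_i$ be the Hamming distance from $Y_{v_i}^n$ to $B_i$. Its variance is at most $n$ by the Efron--Stein inequality, and it vanishes with probability at least $1/|\mathcal A|$. Hence $(\mathbb E\rho_i)^2\le|\mathcal A|n$. By Markov's inequality, $\sum_i\rho_i\le t$ with probability at least $1/2$. So the Hamming $t$-neighborhood $B'$ of $B$ has $Q_e^{\otimes n}(B')\ge1/2$.

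Since $\log^2(Q_e/P_h)\le\log^2Q_e+\log^2p$ and $q\log^2q\le1$ on $[0,1]$, we may use \eqref{eq:change} with the stated $\sigma$. This gives
\begin{align}
P_h^{\otimes n}(B')\ge\tfrac14e^{-nC(G)-2\sigma\sqrt n}.
\end{align}
A sequence has at most $(n|\mathcal X|)^t$ sequences within distance $t$, each at most $p^{-t}$ times as probable. Thus $P_h^{\otimes n}(B')\le(n|\mathcal X|/p)^tP_h^{\otimes n}(B)$. No constant depends on $G$, so letting $C(G)\to E$ proves \eqref{eq:lower}. For rational problems, $R_n$ can be found by exhaustive search, and \eqref{eq:upper} and \eqref{eq:lower} then locate $E$ to any accuracy.
\end{IEEEproof}

\subsection{Realizing Upper Semicomputable Numbers}
We design a team that must call certain subsets of sample positions ``small,'' while simulating a machine that objects whenever the threshold of smallness exceeds a prescribed $\theta$.

Fix an upper semicomputable $\theta\in(0,1/2)$. For a binary word $w$, let $|w|$ be its length and $|w|_1$ its number of ones. The language $\{w:|w|_1>\theta|w|\}$ is recursively enumerable. Fix a two-counter machine for it, as in Section~\ref{sec:machines}.

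Let $\Omega=[n]$. Consider the following data on the subsets of $\Omega$: a family of sets called \emph{small}, a binary relation $\preceq$, and a four-place relation $W_s$ for each location $s$. Write $A\prec B$ if $B\preceq A$ fails, and $A\sim B$ if $A\preceq B\preceq A$. Let $\Next(U,V;A,B)$ abbreviate
\begin{align}
B\preceq A\prec A\cup B,\quad U\sim A,\quad V\sim A\cup B.
\end{align}
We call the data a \textbf{model} on $[n]$ if the following axioms hold for all $A,B,F,U,U_1,U_2,Z\subset\Omega$.
\begin{enumerate}
\item[A1.] The relation $\preceq$ is total and transitive, $A\preceq A\cup B$, and $\emptyset\prec\Omega$.
\item[A2.] If $\emptyset\prec A\preceq B\setminus A$, then $A\prec A\cup B$.
\item[A3.] If $B\preceq A\prec A\cup B$, then $\emptyset\prec A$, and $A\prec F\prec A\cup B$ is false.
\item[A4.] If $A$ is small, then $A\preceq A^c$.
\item[A5.] If $\emptyset\prec Z$, then $W_{s_0}(Z,Z,Z,\emptyset)$ holds. The statement $W_{s_*}(Z,U_1,U_2,F)$ is always false.
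\item[A6.] For each instruction $(s,\mathrm{op},s')$, the statement $W_s(Z,U_1,U_2,F)$ implies the following, according to $\mathrm{op}$.
\begin{itemize}
\item Read $0$: if $A$ is small, then $W_{s'}(Z,U_1,U_2,F\cup A)$.
\item Read $1$: if $A\cup F^c$ is small, then $W_{s'}(Z,U_1,U_2,F\cap A)$.
\item Increment counter $1$: if $\Next(U_1,U;A,B)$, then $W_{s'}(Z,U,U_2,F)$.
\item Decrement counter $1$: if $\Next(U,U_1;A,B)$ and $Z\preceq U$, then $W_{s'}(Z,U,U_2,F)$.
\item Confirm that counter $1$ is zero: if $U_1\sim Z$, then $W_{s'}(Z,U_1,U_2,F)$.
\end{itemize}
The clauses for counter $2$ act on $U_2$ in the same way.
\end{enumerate}
The relation $\preceq$ is a coarse version of a qualitative probability \cite{savage}: it compares orders of magnitude. Counter $i$ is the number of such orders between $Z$ and $U_i$. No axiom mentions cardinalities, yet the next two lemmas show that the axioms detect $\theta$ exactly.

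\begin{lemma}\label{lem:exists}
For every $n$, there is a model on $[n]$ whose small sets are those of size at most $\theta n$.
\end{lemma}
\begin{IEEEproof}
Put $\lambda(A)=\lceil\log_2(|A|/n)\rceil$ and $\lambda(\emptyset)=-\infty$. Let $A\preceq B$ mean $\lambda(A)\le\lambda(B)$. Then A1 holds, and so does A4 because $\theta<1/2$. For an integer $j$, two disjoint sets with $\lambda\ge j$ have a union with $\lambda\ge j+1$, which gives A2. Two sets with $\lambda\le j$ have a union with $\lambda\le j+1$, and two empty sets have an empty union. This gives A3. It also shows that $\Next(U,V;A,B)$ implies $\lambda(V)=\lambda(U)+1$, with both values finite.

Declare $W_s(Z,U_1,U_2,F)$ true if $Z,U_1,U_2$ are non-empty and some run ends at $s$ with counters $\lambda(U_i)-\lambda(Z)$, $i=1,2$, and with a word $w$ satisfying
\begin{align}
|w|_1+|F|/n\le\theta|w|.\label{eq:invariant}
\end{align}
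The empty run gives the first part of A5. Accepted words violate \eqref{eq:invariant}, which gives the second part. The counter clauses of A6 follow by extending the run by one instruction. So do the reading clauses, which preserve \eqref{eq:invariant} because
\begin{align}
|F\cup A|&\le|F|+|A|,\\
n+|F\cap A|&=|F|+|A\cup F^c|.
\end{align}
\end{IEEEproof}

\begin{lemma}\label{lem:none}
Let $k,m$ be positive integers with $\theta<k/m<1$. If $n$ is a sufficiently large multiple of $m$, there is no model on $[n]$ in which all sets of size at most $kn/m$ are small.
\end{lemma}
\begin{IEEEproof}
Consider the word with letters $w_t=\lfloor tk/m\rfloor-\lfloor(t-1)k/m\rfloor$, $t\in[m]$. It has $k>\theta m$ ones, so it is the word of a run ending at $s_*$. Let $L\ge1$ bound both counters along this run. Let $n$ be a multiple of $m$ with $kn/m\ge2^{L+1}$, and suppose that a model as in the statement exists.

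\emph{Step 1: Few points are heavy.}
By A1, the $\sim$-classes are linearly ordered, the order respects inclusion, and $\Omega$ lies in the top class. Let $\dep(A)\ge0$ be the number of classes strictly above $A$. Call $x\in\Omega$ \emph{heavy} if $\emptyset\prec\{x\}$ and $\dep(\{x\})\le L$. By A2, two disjoint sets strictly above $\emptyset$ and of depth at most $j$ have a union of depth at most $j-1$. Merging $2^{L+1}$ heavy points in pairs for $L+1$ rounds would give a set of negative depth. So the set $K$ of heavy points has fewer than $2^{L+1}$ elements, and it is small.

By A4, $K\preceq K^c$. Either $K^c\sim\Omega$, or A3 applies with $A=K^c$ and $B=K$. In both cases,
\begin{align}
\emptyset\prec K^c,\qquad\dep(K^c)\le1.
\end{align}

\emph{Step 2: The model contains a counter.}
We construct sets $K^c=Z_L\supset Z_{L-1}\supset\dots\supset Z_0$ such that $\emptyset\prec Z_j$ and $\dep(Z_j)\le L+1-j$, and such that for each $j\ge1$,
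\begin{align}
\Next(Z_{j-1},Z_j;A,B)\quad\text{for some }A,B.\label{eq:chain}
\end{align}
Given $Z_j$ with $j\ge1$, choose an inclusion-minimal $S\subset Z_j$ with $S\sim Z_j$. The set $S$ is not empty, since $\emptyset\prec S$. It is not a singleton either, since it has depth at most $L$ and contains no heavy point. Split it into non-empty parts $A,B$ with $B\preceq A$. Minimality gives $A\prec S=A\cup B$. By A3, $\emptyset\prec A$ and $\dep(A)=\dep(S)+1$. Thus $Z_{j-1}:=A$ has the required properties.

\emph{Step 3: The model follows the run.}
For $0\le t\le m$, let $F_t$ consist of the first $n(tk/m-\lfloor tk/m\rfloor)$ elements of $\Omega$. Suppose that an initial part of the run has read $t$ letters and ends at $s$ with counters $j_1,j_2$. We show by induction that
\begin{align}
W_s(Z_0,Z_{j_1},Z_{j_2},F_t)\label{eq:follow}
\end{align}
holds. For the empty run, this is A5. Counter instructions preserve \eqref{eq:follow} by A6, \eqref{eq:chain} and the inclusions $Z_0\subset Z_j$.

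If the letter read is $w_t=0$, then $F_{t-1}\subset F_t$, and $A=F_t\setminus F_{t-1}$ has size $kn/m$. If it is $w_t=1$, then $F_t\subset F_{t-1}$, and $A=F_t$ satisfies $|A\cup F_{t-1}^c|=kn/m$. In each case the reading clause of A6 applies and replaces $F_{t-1}$ by $F_t$. At the end of the run, \eqref{eq:follow} holds with $s=s_*$, contrary to A5.
\end{IEEEproof}

It remains to make a team obey the axioms. We use the clause-versus-variable check familiar from two-prover proof systems \cite{fortnow}.

\begin{lemma}\label{lem:team}
Let $p\in(0,\theta)$ be rational with $d(\theta\|p)\ge7\log2$. There is a rational two-member problem with a zero-one loss, $\mathcal X_1=\{0,1\}^7$ and $\mathcal X_2=\{0,1\}^4$, whose exponent is $d(\theta\|p)$.
\end{lemma}
\begin{IEEEproof}
Identify $\mathcal X_1^n$ with the $7$-tuples of subsets of $\Omega$, and $\mathcal X_2^n$ with the $4$-tuples. Let $\Pi$ be the finite set of all maps $\mathcal X_1\to\mathcal X_2$. Applied letter by letter, these maps produce all $4$-tuples of Boolean combinations of seven sets.

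An action of member 2 is a \emph{record}. It assigns a truth value to each of the formal statements ``$S_1$ is small,'' ``$S_1\preceq S_2$,'' and ``$W_s(S_1,S_2,S_3,S_4)$,'' the last for every location $s$. Any map $f_2$ from $\mathcal X_2^n$ to records defines data on the subsets of $\Omega$. Smallness of $A$ is read from $f_2(A,\emptyset,\emptyset,\emptyset)$, the statement $A\preceq B$ from $f_2(A,B,\emptyset,\emptyset)$, and $W_s$ from the record of its four arguments.

The conjunction of A1--A6 is a finite propositional formula in statements of these three kinds. Their arguments are Boolean combinations of the seven variables $x_1^n=(A,B,F,U,U_1,U_2,Z)$. Each statement is therefore a specified entry of $f_2(\pi(x_1^n))$ for a specified $\pi\in\Pi$, independent of $n$. An action of member 1 is a \emph{table} $(a_1(\pi))_{\pi\in\Pi}$ of records that satisfies this formula when $a_1(\pi)$ replaces $f_2(\pi(x_1^n))$. There are finitely many tables, and at least one by Lemma~\ref{lem:exists}.

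Let $\mathcal H=\Pi\cup\{h_0\}$ with the uniform prior. In every state, $X_1$ is uniform.
\begin{itemize}
\item In state $\pi$, we have $X_2=\pi(X_1)$, and the loss is $\mathbbm 1(a_2\ne a_1(\pi))$.
\item In state $h_0$, we have $X_2=(\xi,0,0,0)$, where $\xi$ is Bernoulli with mean $p$ and independent of $X_1$. The loss is $0$ if $a_2$ declares $S_1$ small, and $1$ otherwise.
\end{itemize}
Every state has an action of loss $0$, so $\ell^\reg=\ell$.

Take the model of Lemma~\ref{lem:exists}. Let $f_2$ report the true record of its four sets, and let $f_1(x_1^n)=(f_2(\pi(x_1^n)))_\pi$. This is a table because the axioms hold. The rule has no loss on the support of any state $\pi$. On the support of $h_0$, it has a loss only if the frequency of $\xi=1$ exceeds $\theta$. It is thus $d(\theta\|p)$-safe, and \eqref{eq:safe2} gives $E\ge d(\theta\|p)$.

Suppose that the inequality is strict. Choose $k/m\in(\theta,1)$ with $r:=d(k/m\|p)<E$, and note that $r\ge7\log2$. By \eqref{eq:safe1}, there is an $r$-safe rule for every $n$. Every law on the support of $P_\pi$ has relative entropy at most $7\log2$ from $P_\pi$. Hence $f_1(x_1^n)(\pi)=f_2(\pi(x_1^n))$ for \emph{all} $x_1^n$ and $\pi$. Since $f_1$ takes values in the tables, $f_2$ defines a model.

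Moreover, $d(0\|p)<\log2<r$, so convexity gives $d(s\|p)\le r$ for $0\le s\le k/m$. Safety in state $h_0$ then makes every set of size at most $kn/m$ small. This contradicts Lemma~\ref{lem:none}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:range}]
Consider a rational problem with $E<\infty$. Since $R_n$ is nonincreasing, all $R_n$ are positive. By \eqref{eq:main} and \eqref{eq:upper},
\begin{align}
E=\inf_{n\ge1}\frac1n\log\frac{\ell_{\max}(n+1)^{|\mathcal X|}}{R_n}.
\end{align}
The sequence on the right is computable, so $E$ is upper semicomputable.

For the converse, first let $\beta\ge7\log2$ be upper semicomputable. Choose a rational $p\in(0,1/2)$ with $d(1/2\|p)>\beta$, and let $\theta\in(p,1/2)$ solve $d(\theta\|p)=\beta$. A rational $s\in(p,1)$ exceeds $\theta$ exactly when $d(s\|p)>\beta$, so $\theta$ is upper semicomputable. Lemma~\ref{lem:team} gives a problem with exponent $\beta$.

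Now let $\alpha>0$ be upper semicomputable. Choose a rational $\delta\in(1-e^{-\alpha},1)$ so close to $1-e^{-\alpha}$ that
\begin{align}
\beta:=-\log\left(1-\frac{1-e^{-\alpha}}\delta\right)\ge7\log2.
\end{align}
For fixed $\delta$, this expression is a computable increasing function near $\alpha$, so $\beta$ is upper semicomputable. Take the above problem with exponent $\beta$ and regrets $R_j$, $j\ge0$. With probability $1-\delta$, independently for each sample and independently of the state, replace the observations of both members by a new erasure symbol. Both members know the erasure pattern, so the rule can be optimized separately for each pattern. The new optimal regret is therefore
\begin{align}
R_n'=\sum_{j=0}^n\binom nj\delta^j(1-\delta)^{n-j}R_j.
\end{align}
For every $\epsilon>0$, the numbers $R_j$ lie between positive constant multiples of $e^{-j(\beta+\epsilon)}$ and $e^{-j(\beta-\epsilon)}$. By the binomial theorem, $R_n'$ has exponent $-\log(1-\delta+\delta e^{-\beta})=\alpha$. The alphabets have $129$ and $17$ symbols.

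Finally, $\alpha=0$ occurs when the members must name one of two states that have the same distribution.
\end{IEEEproof}

\section{Conclusion}
The regret exponent of a finite team is the infimum of the Chernoff information over its incompatible networks. For one member these networks are the incompatible subsets of \cite{park}. For two members who must agree on the basis of indecomposable observations, paths suffice and give a closed form. For general two-member losses, they are rich enough to realize every nonnegative upper semicomputable number, although positive distributions always give a computable exponent.

Two questions remain. We do not know whether, for arbitrary supports, a team regret that tends to zero must do so exponentially. It would also be interesting to find the smallest alphabets and action sets on which an uncomputable exponent can occur.

\end{document}
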